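# Conditional Lower Bounds for Model Counting with Counting and Modulo Counting Quantifiers on Ordered Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted first-order model counting (WFOMC) adds up the weights of the models of a sentence over a domain of size $n$. For two-variable logic with counting and modulo counting quantifiers, the algorithm IncrementalWFOMC3 of Sun et al. takes time $n^{O(D)}$. Here $D$ is the number of 1-types, multiplied by $k+1$ for each quantifier $\exists^{=k}$ and by each modulus. Its authors ask whether this dependence on the counting parameters can be reduced. We study the question on linearly ordered domains, which their algorithm supports. For every list of counting parameters, we construct a sentence with fixed signed weights and determine its optimal exponent up to an absolute constant factor. It is the exponent of counting nondeterministic computations with $n$ steps and $D\log n$ bits of memory. Hence the exponent $\Theta(D)$ is optimal on ordered domains, provided that some language decidable in polynomial time and linear space has a census function requiring exponential time. This holds even for sentences that differ in a single counting parameter. With unary evidence along the order, we also obtain W[1]-hardness in that parameter. Without the order we prove only a restricted, though unconditional, bound on table sizes.

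## 1 Introduction

The input of *weighted first-order model counting* (WFOMC) is a sentence, a domain size $n$, and weights for the true and false atoms of each predicate. The output is the total weight of the models. Inference in statistical relational models reduces to this task, as do many enumeration problems. For instance, if $E$ is required to be symmetric and irreflexive, the models of $\forall x\exists^{=k}y:E(x,y)$ are the $k$-regular graphs.

A fragment is *domain-liftable* if every fixed sentence in it can be counted in time polynomial in $n$. Two-variable logic is liftable [2], and so is its extension $\mathbf C^2$ by counting quantifiers [4]. The degree of the polynomial has been lowered repeatedly. It was first exponential in the counting parameters, and Tóth and Kuželka made it quadratic [5]. Sun, Klipfel, Kuželka, Wang and Chang [1] made it linear and added modulo counting quantifiers.

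Their algorithm, IncrementalWFOMC3, inserts one element at a time. It records how many elements have each 1-type and each vector of witness counts, so its degree is proportional to the number $D$ of these combinations. It also accommodates a linear order on the domain, which one of their benchmark families uses. They leave open whether the dependence on the counting parameters can be lowered again.

We show that on ordered domains, more than a constant-factor improvement is possible only together with a faster simulation of all computations that are short and use little memory. The main step turns one quantifier $\exists^{=k}$ into $k+1$ independent registers of $\Theta(\log n)$ bits, with a number of 1-types that does not grow with $k$. The obstacle is that a sentence cannot inspect partial witness counts, and each pair of elements can change a count by at most one. We read these counts through a signed combination of probes obtained from Cramer's rule.

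Our contributions are the following.

- For any list of counting and modulo counting quantifiers, we give an ordered sentence with fixed weights whose degree is $\Theta(\sigma(D))$. Here $\sigma$ is the exponent of generic space-bounded path counting. No ordered sentence with the same $D$ is harder by more than a constant factor in the degree. This statement is unconditional (Theorem 2).
- Under the census hypothesis of Section 3.2, this degree is $\Theta(D)$. In particular it is $\Theta(k)$ when only one threshold or modulus $k$ varies (Corollary 1).
- With unary evidence along the order, $k$ cannot be removed from the exponent unless $\mathrm{FPT}=\mathrm W[1]$. The exponent is $\Omega(D)$ if counting the inputs accepted by polynomial-size branching programs needs exponential time (Theorem 1).
- Without the order, linear summaries for $k$-regular graphs need dimension $\Omega(n^k)$, which matches the tables of [1] (Proposition 1).

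The hard sentences use the order, negative weights and three auxiliary quantifiers $\exists^{=1}$. We claim no time lower bound for unordered domains.

Sections 2 and 3 cover earlier work and background. Section 4 builds the registers. Section 5 proves the bounds with evidence, and Section 6 removes the evidence. Section 7 treats the unordered tables, and Section 8 concludes.

## 2 Related Work

**Upper bounds on the degree.** The closest results are the bounds of [5] and [1]. Zheng et al. [8] replace the number of 1-types in the exponent by a width parameter, which helps on structured inputs. Particular unordered sentences can be far easier than these bounds suggest. The numbers of $k$-regular graphs are P-recursive [9], so their degree is bounded independently of $k$.

**Hardness of WFOMC.** Known hardness results mark where liftability ends, for example at three variables [3] or at two linear orders [7]. We know of no earlier lower bound on the degree in terms of the counting parameters.

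**Orders and counters.** Liftability with one linear order, and the encoding of the successor relation that we use, are due to Tóth and Kuželka [6]. Links between two-variable logic and counter automata come from work on satisfiability [10, 11]. Our zero tests adapt the technique of Czerwiński et al. [12]. Describing matchings by multiplication and differentiation operators is classical [13].

**Complexity assumptions.** Machines with polynomial time and parameterized logarithmic space are studied in [14]. All languages in P have polynomial-time census functions exactly when $\#\mathrm P_1\subseteq\mathrm{FP}$ [15]. Our census hypothesis is thus an exponential strengthening of the usual assumption in lifted inference. Hypotheses about branching programs appear in [16]. We do not assume the Exponential Time Hypothesis.

## 3 Background

We write $[n]=\{1,\dots,n\}$, and logarithms are binary. The letter $c$ denotes absolute constants, which may change from line to line. Factors hidden by $O(\cdot)$ in running times and lengths may depend on the sentence, its weights and the simulated machine.

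### 3.1 WFOMC on Ordered Domains

We use the normal form of [1]:
$$\Gamma=\forall x\forall y:\psi(x,y)\ \wedge\ \bigwedge_j\forall x\,\mathsf Q_jy:R_j(x,y),$$
where $\psi$ is quantifier-free. Conjuncts that count the elements of a unary predicate may also be present. Each $\mathsf Q_j$ has a *target* $k_j$ and a *size* $d_j>k_j$, and is of one of two kinds:

- $\exists^{=k_j}$ requires exactly $k_j$ witnesses, and $d_j=k_j+1$;
- $\exists^{=k_j,d_j}$ requires the number of witnesses to be $k_j$ modulo $d_j$.

A *valid 1-type* is a truth assignment to the atoms in the single variable $x$ that satisfies $\psi(x,x)$. If there are $p$ of them, put
$$D=p\prod_jd_j.$$

Every predicate has a rational weight for its true atoms and one for its false atoms. The weight of a model is the product over all ground atoms. An *ordered* sentence may use $\le$, interpreted as the natural order of $[n]$. Summing over all linear orders, as in [6], only multiplies the count by $n!$. We write $x<y$ for $\neg(y\le x)$.

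### 3.2 Degrees and Space-Bounded Counting

The *degree* $\deg f$ of a function $f$ is the infimum of the $e\ge1$ such that $f(n)$ can be computed deterministically in $O(n^e)$ bit operations. For a sentence with fixed weights, $\deg\Gamma$ is the degree of its weighted model count.

**Definition 1.** An *$s$-machine* is a nondeterministic Turing machine with one binary tape, whose ends it can sense. On an input $m$ with $b$ binary digits, the tape has $sb$ cells and initially holds these digits followed by zeros. Let $\mathrm{acc}(m)$ be the number of $m$-step computations that end in an accepting state. We define $\sigma(s)$ as the supremum of $\deg\mathrm{acc}$ over all $s$-machines.

Dynamic programming over the configurations gives $1\le\sigma(s)\le cs$.

**Lemma 1.** Consider a nondeterministic machine with one binary tape that starts with a self-delimiting code of $n$ followed by zeros. Suppose that it uses $t\log n+O(1)$ cells and $O(n^3)$ steps, and let $f(n)$ be its number of accepting paths. Then $\deg f\le c(1+t/s)\sigma(s)$ for every $s\ge1$. Moreover,
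$$\sigma(t)\le c(1+t/s)\,\sigma(s)\qquad\text{for all integers }s,t\ge1.\tag{1}$$

*Proof.* Use a code that begins with 1, and pad it with zeros to a number $m$ with $\lceil c(1+t/s)\log n\rceil$ digits. Let the machine idle deterministically after halting. For large $n$ it then fits the space and time of an $s$-machine on input $m$, so $f(n)=\mathrm{acc}(m)$. For (1), apply this to a simulation of a $t$-machine with a binary clock, which uses $ct\log n+O(1)$ cells. ∎

The *census function* of a language maps $N$ to the number of its words in $\{0,1\}^N$.

**Census hypothesis.** There are $\varepsilon>0$ and a language, decidable simultaneously in polynomial time and linear space, whose census function cannot be computed in time $O(2^{\varepsilon N})$.

**Lemma 2.** Under the census hypothesis, $\sigma(s)=\Theta(s)$.

*Proof.* Fix $s$, and encode a large $N$ as $n=2^{\lceil N/s\rceil}+N$. A machine recovers $N$, guesses a word of length $N$ and tests membership. It rejects inputs of any other form. It needs $O(n^3)$ steps and $as\log n+O(1)$ cells, where $a\ge1$ depends only on the language. By Lemma 1, the census function is computable in time $O(2^{ca\sigma(s)N/s})$. Hence $\sigma(s)\ge\varepsilon s/(ca)$. ∎

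### 3.3 IncrementalWFOMC3

The recursion of [1] can be read as a nondeterministic machine with little memory.

**Lemma 3.** Every ordered sentence in normal form, with any fixed rational weights, satisfies $\deg\Gamma\le c\,\sigma(D)$.

*Proof.* Scale the weights to integers, which multiplies the count by a known factor. The *class* of an element consists of its 1-type and its current witness counts, reduced modulo $d_j$ for modulo quantifiers. A path is rejected as soon as a threshold is exceeded, so there are $D$ classes.

The machine stores the size of each class and inserts the elements in increasing order. It guesses the 1-type of the new element. It then goes through the old elements class by class, guesses the atoms between each of them and the new element, and checks $\psi$ in both directions. The updated class of the old element is tallied in a second table, while that of the new element stays in the finite control. For each weight $w$ encountered, the machine branches $|w|$ ways and records the sign. At the end it checks all counting conditions.

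This takes $O(n^3)$ steps and $cD\log n+O(1)$ cells. The count is the number of positive accepting paths minus the number of negative ones. Apply Lemma 1 to both numbers with $s=D$. ∎

## 4 Registers from Counting Quantifiers

Fix quantifiers $\mathsf Q_1,\dots,\mathsf Q_M$ with $M\ge1$, and an integer $P\ge\max(M,2)$. Put
$$K=\prod_{j\in[M]}d_j,\qquad s=PK-1.$$
We will build $s+1$ registers, which Section 5 realizes with at most $cP$ valid 1-types.

### 4.1 Word Systems

Let $A$ be the quotient of $\mathbb Q[z_1,\dots,z_M]$ by $z_j^{d_j}=0$ for each threshold and $z_j^{d_j}=1$ for each modulus. The $K$ monomials $z^\alpha$ with $0\le\alpha_j<d_j$ form a basis. Let $\lambda:A\to\mathbb Q$ extract the coefficient of $z_1^{k_1}\cdots z_M^{k_M}$. For $\beta\in\mathbb N^M$, the value $\lambda(z^\beta)$ is 1 if the witness counts $\beta$ satisfy all $M$ quantifiers, and 0 otherwise.

Each position $u\in[n]$ has its own copy $z_u=(z_{u,1},\dots,z_{u,M})$ of the variables. We write $\boldsymbol\lambda$ for the application of $\lambda$ to every copy.

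**Definition 2.** A *word system* has a finite set $T$ of types, some of which are *pointing*. It specifies which types may come first, which may come last, and which may be adjacent. A *configuration* is a legal sequence of types in which every position of a pointing type points to one other position.

The weight $w_u$ of a position is a rational multiple of a multilinear monomial in $z_u$, determined by its type. The weight $r_{uv}$ of a pair $u<v$ is a multilinear polynomial in $z_u,z_v$, determined by the two types and the pointers between $u$ and $v$. The value of the system is
$$Z(n)=\sum_{\text{configurations of length }n}\boldsymbol\lambda\Big(\prod_uw_u\prod_{u<v}r_{uv}\Big).$$

**Lemma 4.** $Z(n)$ is the weighted model count of an ordered sentence with at most $4|T|$ valid 1-types, whose counting quantifiers are $\mathsf Q_1,\dots,\mathsf Q_M$ and three copies of $\exists^{=1}$. The formula $\psi$ depends neither on the choice of the $\mathsf Q_j$ nor on the coefficients of $w_u$ and $r_{uv}$.

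*Proof.* Use unary predicates $\mathit{First}$, $\mathit{Last}$ and $U_\tau$ for $\tau\in T$. Require $x\le x$ and exactly one $U_\tau(x)$. Add $\forall x\exists^{=1}y:S_i(x,y)$ for $i=1,2,3$.

Require $S_1(x,x)\leftrightarrow\mathit{Last}(x)$ and $S_2(x,x)\leftrightarrow\mathit{First}(x)$. For $x<y$, require
$$\neg\mathit{Last}(x),\quad\neg\mathit{First}(y),\quad\neg S_1(y,x),\quad\neg S_2(x,y),\quad S_1(x,y)\leftrightarrow S_2(y,x).$$
Then $\mathit{First}$ holds exactly at 1 and $\mathit{Last}$ exactly at $n$. Also, $S_1$ maps $[n-1]$ injectively into $[n]$ and moves every element upward, so it is the successor there. Legality of the type sequence is now expressible in $\psi$. The relation $S_3$ represents the pointers, with a loop exactly at the non-pointing types.

Let $R_j(x,x)$ hold exactly when $z_j$ occurs in the monomial of the type of $x$. Give $U_\tau$ the coefficient of that monomial as its weight.

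The *description* $\theta$ of a pair $x<y$ consists of its types, its pointers, and the sets $I=\{j:R_j(x,y)\}$ and $J=\{j:R_j(y,x)\}$. Let a new predicate $C_\theta(x,y)$ hold exactly when $x<y$ and the description is $\theta$. Its weight is the coefficient of $\prod_{j\in I}z_{u,j}\prod_{j\in J}z_{v,j}$ in the corresponding $r_{uv}$. All other weights, including those of false atoms, are 1.

Choosing the relations $R_j$ now amounts to choosing a term in the expansion of $\prod w_u\prod r_{uv}$. In that term, the exponent of $z_{u,j}$ is the number of $R_j$-witnesses of $u$. So $\boldsymbol\lambda$ enforces exactly the quantifiers $\mathsf Q_j$. Finally, $\tau$, $\mathit{First}$ and $\mathit{Last}$ determine the 1-type. ∎

### 4.2 Cells and Probes

We work with words over the following letters, where $i\in[P]$ and $j\in[M]$.

| Letter | Name | Purpose |
|---|---|---|
| $W_i$ | cell | stores one unit of a register |
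| $F_i$ | fetching probe | is matched with an earlier $W_i$ |
| $H$ | plain probe | helps cancel the effect of a fetch on the other cells |
| $X_j$ | tuner | adds an $R_j$-witness to one later cell or probe |

Cells and probes are called *carriers*. Define
$$h(z,y)=\prod_{j\in[M]}(1-2z_jy_j),\qquad \gamma=\prod_j(1-2^{d_j}),\qquad\kappa=\prod_j(1-2^{d_j})^{K/d_j},$$
where the last two products range over the modulo quantifiers only. Both $\gamma$ and $\kappa$ are odd integers.

A *matching* $\mu$ of a word is a bijection from its cells to its fetching probes that sends each $W_i$ to a later $F_i$. For a cell $u$ and a later probe $v$, let $h^\mu_{uv}$ be 1 if $\mu(u)=v$, and $h(z_u,z_v)$ otherwise. In both cases, multiply it by $\kappa^{-1}$ if $v$ is fetching. The value of the word is
$$\mathrm{val}=\boldsymbol\lambda\Bigg(\prod_{j}\ \prod_{u\text{ carrying }X_j}\Big(\sum_{\text{carriers }v>u}z_{v,j}\Big)\cdot\sum_\mu\ \prod_{\text{cell }u\,<\,\text{probe }v}h^\mu_{uv}\Bigg),\tag{2}$$
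where $\lambda$ is applied at the carriers only.

An *expression* is built from letters, $1$ and $-1$ by sums and ordered products. It expands into an integer combination of words, and we extend $\mathrm{val}$ linearly. Integers inside expressions are written as sums of $\pm1$.

### 4.3 Selecting a Coefficient

For a basis exponent $\alpha$, put $\beta_j=(k_j-\alpha_j)\bmod d_j$. Then $\lambda(z^\beta f)$ is the coefficient of $z^\alpha$ in $f\in A$. For a carrier letter $Y$, define in multi-index notation
$$Y\langle\alpha\rangle=\sum_{\beta'\le\beta}(-1)^{|\beta-\beta'|}\binom{\beta}{\beta'}X^{\beta'}\,Y\,X^{\beta-\beta'}.$$

Let $u$ be this carrier, and let $\zeta_j$ be the sum of $z_{v,j}$ over the carriers after it. The displayed tuners contribute
$$\sum_{\beta'\le\beta}\binom\beta{\beta'}(z_u+\zeta)^{\beta'}(-\zeta)^{\beta-\beta'}=z_u^\beta$$
to (2), and they affect no other factor. Thus, in any context, $Y\langle\alpha\rangle$ acts as a carrier at which the coefficient of $z^\alpha$ is extracted.

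### 4.4 Reading One Cell

A probe interacts with all earlier cells. We now combine $K$ probes so that only the matched cell is affected.

Consider a block consisting of one fetching probe and $K-1$ plain probes. Let $U$ be the set of cells before the block, and suppose that $u\in U$ is matched with the fetching probe. Let $y$ be a fresh copy of the variables, and put
$$f=\prod_{v\in U}h(z_v,y),\qquad f'=\prod_{v\in U\setminus\{u\}}h(z_v,y).$$
Write $f_\beta$ and $f'_\beta$ for their coefficients of $y^\beta$. These lie in the commutative ring $A^{\otimes U}$. By Section 4.3, the probe $H\langle\beta\rangle$ contributes $f_\beta$, and $F_i\langle\beta\rangle$ contributes $\kappa^{-|U|}f'_\beta$.

Let $[f]$ be the $K\times K$ matrix of multiplication by $f$ in the basis $y^\beta$. Each entry is zero or some $f_\beta$. Let $\Phi_\alpha$ be the determinant of $[f]$ with column $\alpha$ replaced by the vector $(f'_\beta)_\beta$. As a polynomial in the symbols $f'_\beta$ and $f_\beta$, it has integer coefficients and does not depend on $U$. Each of its monomials has one factor $f'_\beta$ and $K-1$ factors $f_\beta$.

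**Lemma 5.** $\gamma\,\Phi_\alpha=\kappa^{|U|}\,2^{|\alpha|}z_u^\alpha$.

*Proof.* Let $G=\sum_\alpha2^{|\alpha|}z_u^\alpha y^\alpha$. Summing the geometric series gives
$$h(z_u,y)\,G=\prod_{j\in[M]}\big(1-(2z_{u,j}y_j)^{d_j}\big)=\gamma.$$
Hence $fG=\gamma f'$. Cramer's rule holds over any commutative ring, and it yields $\gamma\Phi_\alpha=\det[f]\cdot2^{|\alpha|}z_u^\alpha$.

It remains to compute $\det[f]$. On the span of $1,y_j,\dots,y_j^{d_j-1}$, multiplication by $y_j$ is a nilpotent shift for a threshold and a cyclic shift for a modulus. Multiplication by $1-2z_{v,j}y_j$ therefore has determinant 1 in the first case, and $1-(2z_{v,j})^{d_j}=1-2^{d_j}$ in the second. On the whole space this determinant is raised to the power $K/d_j$. So each $v\in U$ contributes $\kappa$, and $\det[f]=\kappa^{|U|}$. ∎

**Example 1.** For the single quantifier $\exists^{=1}$, put $\zeta=\sum_{v\in U}z_v$. Then $f=1-2\zeta y$ and $f'=1-2(\zeta-z_u)y$. We get $\Phi_0=f'_0f_0=1$ and $\Phi_1=f'_1f_0-f'_0f_1=2z_u$.

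A *register* is a pair $\rho=(i,\alpha)$, so there are $PK=s+1$ registers. Put $g=2^{\sum_j(d_j-1)}$ and $\mathrm{Inc}_\rho=W_i\langle\alpha\rangle$. Obtain $\mathrm{Dec}_\rho$ from the integer polynomial $\gamma g2^{-|\alpha|}\Phi_\alpha$ by writing each monomial as a product, with $F_i\langle\beta\rangle$ for $f'_\beta$ and $H\langle\beta\rangle$ for $f_\beta$. Both expressions have constant length.

**Lemma 6.** Let $\mathrm{Inc}_\rho$ act on polynomials in variables $t_\rho$ as multiplication by $t_\rho$, and let $\mathrm{Dec}_\rho$ act as $g\,\partial/\partial t_\rho$. The value of any product of these expressions is the constant term obtained by applying them to 1 from left to right.

*Proof.* Every word in the expansion has one cell per $\mathrm{Inc}$ and one fetching probe per $\mathrm{Dec}$. We may therefore fix the matching before summing over the expansion. By Lemma 5, a block $\mathrm{Dec}_{(i,\alpha)}$ matched with the cell $u$ contributes $gz_u^\alpha$. This is the only remaining factor that involves $z_u$. If $u$ belongs to $\mathrm{Inc}_{(i,\alpha')}$, extracting its coefficient gives $g$ when $\alpha=\alpha'$, and 0 otherwise.

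So the value counts the bijections that send each $\mathrm{Inc}_\rho$ to a later $\mathrm{Dec}_\rho$, with a factor $g$ per pair. Reading from left to right, let the exponent of $t_\rho$ be the number of unmatched $\mathrm{Inc}_\rho$. Each $\mathrm{Dec}_\rho$ has that many choices, and at the end all exponents must be zero. ∎

### 4.5 Register Programs

Let registers hold values below some $L\ge2$. For $0\le x,x'<L$, define
$$\mathrm{Set}_\rho(x,x')=\Big(\prod_{i=x+1}^{L-1}i\,(gi-\mathrm{Dec}_\rho\mathrm{Inc}_\rho)\Big)\Big(\prod_{i=L-x}^{L-1}i\Big)\,\mathrm{Dec}_\rho^{\,x}\,\mathrm{Inc}_\rho^{\,x'}.$$
Apply this to $t_\rho^v$ with $v<L$, noting that $\mathrm{Dec}_\rho\mathrm{Inc}_\rho$ multiplies $t_\rho^v$ by $gv$. If $v>x$, the first product gives zero. If $v<x$, then $\mathrm{Dec}_\rho^x$ gives zero. If $v=x$, the result is $\Lambda t_\rho^{x'}$, where
$$\Lambda=g^{L-1}\big((L-1)!\big)^2$$
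does not depend on $x$ or $x'$.

Number the registers $0,\dots,s$. An *instruction* $(a,a',j,x,x')$ with $j\in[s]$ applies when register 0 holds $a$ and register $j$ holds $x$. It replaces these values by $a'$ and $x'$. A *register program* is a sequence $I_1,\dots,I_q$ of lists of instructions. A *run* executes one applicable instruction from each list in turn, starting and ending with all registers zero.

**Lemma 7.** The expression
$$\prod_{t=1}^q\ \sum_{(a,a',j,x,x')\in I_t}\mathrm{Set}_0(a,a')\,\mathrm{Set}_j(x,x')$$
has value $\Lambda^{2q}$ times the number of runs. Its length is $O(q+L^2\sum_t|I_t|)$, and its nesting depth is bounded by an absolute constant.

*Proof.* The value follows from Lemma 6 and the calculation above. Each $\mathrm{Set}$ has $O(L)$ factors of length $O(L)$. Writing each $\mathrm{Inc}$ and $\mathrm{Dec}$ as a single sum of signed words bounds the depth. ∎

## 5 Lower Bounds with Evidence

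*Unary evidence along the order* prescribes unary literals for given elements of the naturally ordered domain $[n]$. The recursion of Section 3.3 handles it in time $O(n^{cD})$, by restricting the 1-type of each inserted element. We use evidence to supply an expression.

### 5.1 Evaluating an Expression

Write an expression as a string, with brackets around every sum and concatenation for products. Write the index of a letter as a run of ticks before its name, so that the alphabet is fixed.

Positions that are not carriers must satisfy the quantifiers too. For this purpose, prefix the string with $N_1^{k_1}\cdots N_M^{k_M}$, where the $N_j$ are new letters called *anchors*.

The *selector* is a finite automaton that picks one summand in every bracket it enters and skips the others. For each open bracket, it remembers whether the chosen summand is ahead, current or past. Brackets inside a skipped summand count as past. It also remembers the number of ticks just read. Since the depth is bounded, it has at most $cP$ transitions. Its runs correspond bijectively to the terms of the expansion.

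Take these transitions as the types of a word system. Skipped positions carry no letter and no sign. Cells, fetching probes and tuners are pointing. The weights are the products of the following factors.

1. A position carrying $-1$ has weight $-1$.
2. A tuner $X_j$ that points to a later carrier $v$ gives the pair the factor $z_{v,j}$. A cell $W_i$ and a later $F_i$ may point to each other, provided that both do. Any other pointer from these letters gives the factor 0.
3. A cell $u$ and a later probe $v$ get the factor $h^\mu_{uv}$, where $\mu$ is given by the pointers.
4. An anchor $N_j$ gives the factor $z_{v,j}$ to every position $v$ that is not a carrier. For the anchor itself, this is its position weight.

Every pair weight is multilinear. By item 4, each non-carrier receives the monomial $z_1^{k_1}\cdots z_M^{k_M}$ and so contributes 1. Summing over the pointers gives (2). Hence the configurations that spell the string of an expression $\mathcal E$ have total weight $\mathrm{val}(\mathcal E)$.

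Let $\Gamma^{\mathrm{ev}}$ be the sentence that Lemma 4 gives for this system. It has $D\le cPK\le cs$, and evidence can prescribe the symbol at every position.

### 5.2 Complexity Analysis

**Theorem 1.** Counting the inputs accepted by a deterministic branching program with $N$ variables and $V$ nodes reduces, in time $O((V+2^{N/s})^c)$, to one evaluation of $\Gamma^{\mathrm{ev}}$ with unary evidence along the order. For counting with such evidence, this has two consequences.

(a) Let $M=1$ and $P=2$, and let $\mathsf Q_1$ be $\exists^{=k}$ or $\exists^{=0,k}$. Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm runs in time $F(k)\,n^{c}$ with $F$ computable.

(b) Suppose that for some $\varepsilon>0$ and some polynomial bound on $V$, the accepted inputs cannot be counted in time $O(2^{\varepsilon N})$. Then every $O(n^e)$-time algorithm for $\Gamma^{\mathrm{ev}}$ with $e\ge1$ has $e\ge\varepsilon D/c$.

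*Proof.* Put $b=\lceil N/s\rceil$ and $L=\max(2^b,V)$. Add unused variables to obtain $s$ blocks of $b$ variables, which multiplies the count by a known power of two. Register $j$ holds block $j$, and register 0 holds the current node. Number the start node 0, and let the sinks loop to themselves. Use the following lists, in which $x$ ranges over all values below $2^b$.

- For each $j\in[s]$, the list of all $(0,0,j,0,x)$ guesses block $j$.
- Next come $V$ copies of the list of all $(a,a',j,x,x)$ such that node $a$ reads block $j$ and moves to $a'$ when that block is $x$.
- The list of all $(a,0,1,x,x)$ with $a$ accepting checks the outcome.
- For each $j\in[s]$, the list of all $(0,0,j,x,0)$ clears block $j$.

Runs correspond bijectively to accepted inputs, so Lemma 7 gives the reduction.

For (a), we reduce from $k$-Clique, which is W[1]-complete [17]. For a graph with $v$ vertices, encode $k$ vertices by $k\lceil\log v\rceil$ variables and check each pair with a decision tree. Then $V\le ck^2v^2$. Since $s\ge k$, also $2^b\le2v$. The factor hidden in the reduction is computable from $k$.

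For (b), we have $V\le2^{N/s}$ for large $N$. The algorithm then counts accepted inputs in time $O(2^{ceN/s})$. Thus $ce/s\ge\varepsilon$, and $D\le cs$ completes the proof. ∎

## 6 Extension to Data Complexity without Evidence

The only input is now $n$, so the sentence has to produce the expression itself.

### 6.1 Generating the Expression

A *generator* is a deterministic counter machine with three kinds of instruction. It can increment a counter, print a symbol, or branch on whether a counter is zero and decrement it if not.

**Lemma 8.** For every $s$-machine there is a generator that, on every large input $m$, prints in $O(m^c)$ steps the string of an expression $\mathcal E_m$ with
$$\mathrm{val}(\mathcal E_m)=\Lambda^{2(m+s+2)}\,\mathrm{acc}(m).$$
Here $L=2^b$, where $b$ is the number of digits of $m$. The value has $O(m^3)$ bits, and the number of counters is an absolute constant.

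*Proof.* Register $j\in[s]$ holds the $j$-th block of $b$ tape cells. Register 0 holds the state and the head position. These have $O(b)$ possible values, which is fewer than $L$ for large $m$.

The first list loads $m$ and the initial state. It is followed by $m$ copies of the list of all transitions, each of which changes only register 0 and the scanned block. The last $s+1$ lists check acceptance and clear the registers, as in Theorem 1. Lemma 7 gives the value, and $L\le2m$ gives its size.

Printing the expression takes a bounded number of nested loops, with arithmetic on integers of size $O(m)$. The transition table, the block indices, the anchors, and the strings $\mathrm{Inc}_\rho$ and $\mathrm{Dec}_\rho$ all belong to the finite control. ∎

This finite control grows with the counting parameters, so it cannot be placed in the 1-types. We pass it through the input of one fixed *universal* counter machine $\mathcal U$. On input
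$$B=2^i(2y+1),\qquad y=2^e(2m+1),$$
the machine $\mathcal U$ finds $e$ and $m$ by repeated halving, in at most $cB$ steps. It then interprets the generator with code $e$ on input $m$, keeping the generator's counters in counters of its own. The time for one interpreted step, and the auxiliary counter values, are bounded in terms of $e$ alone.

The exponent $i$ serves as padding. There is thus an absolute constant $\ell$ with the following property. For each generator from Lemma 8 and each large $m$, we can choose $B$ with $m^3\le B=O(m^c)$ such that $\mathcal U$ prints $\mathcal E_m$, halts within $\ell B$ steps, and keeps all counters in $[0,B]$.

### 6.2 Transcripts

Add two counters to $\mathcal U$, a *clock* and a *dummy*. A *test* of counter $j$ is a nonempty run of positions $\mathrm{up}(j)$ followed by a nonempty run of positions $\mathrm{down}(j)$.

A *transcript* consists of some number $B'\ge1$ of *start* positions, followed by rounds. A round is one position $\mathrm{up}(\text{clock})$ followed by $\ell$ steps. A step consists of an operation position, an output position and a test. Starting in the initial state of $\mathcal U$, the steps follow its instructions according to this table.

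| Instruction | Operation | Tested counter |
|---|---|---|
| increment $j$ | $\mathrm{up}(j)$ | dummy |
| branch on $j$, guessed nonzero | $\mathrm{down}(j)$ | dummy |
| branch on $j$, guessed zero | blank | $j$ |
| print, or already halted | blank | dummy |

The output position carries the printed symbol, if there is one. The selector runs on these symbols, with the weights of Section 5.1. All other positions are non-carriers.

A type records the content of its position, its role in the round, the state and guess of $\mathcal U$, and the state or transition of the selector. With at most $cP$ types, the legal sequences correspond bijectively to transcripts together with selector runs.

The *value* of a counter at a position is its number of earlier ups minus its number of earlier downs, plus $B'$ in the case of the input counter. We add three factors.

5. A position $\mathrm{down}(j)$ contributes the value of counter $j$.
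6. A position $\mathrm{up}(j)$ contributes $B'$ minus that value.
7. Every pair whose earlier member is a start position contributes 4.

Each quantity in items 5 and 6 is a sum, over the earlier positions, of a coefficient in $\{-1,0,1\}$ determined by the two types. We realize it by making the position pointing. A pointer to an earlier position has that coefficient as its factor, and a pointer to a later position has factor 0.

This defines a word system. Let $Z(n)$ be its value, and let $\Gamma^*$ be the sentence given by Lemma 4.

### 6.3 Isolating the Correct Transcript

Put $n(B)=B+B\big(1+\ell(2B+2)\big)$, which is strictly increasing in $B$.

**Lemma 9.** For large $m$ and $B$ as in Section 6.1, the number $\mathrm{val}(\mathcal E_m)$ can be computed from $Z(n(B))$ in time $O(m^c)$.

*Proof.* Write $n=n(B)$, and consider a transcript with $B'$ start positions and nonzero weight. All its counters stay in $[0,B']$, because the first move out of this range would have factor 0. The clock therefore allows at most $B'$ rounds. A test has at most $2B'$ positions, with equality only if the counter rises from 0 to $B'$ and returns to 0. So the transcript has length at most $n(B')$. For length $n$, this forces $B'\ge B$.

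Suppose that $B'=B$. Then there are exactly $B$ rounds, and every test has full length. Hence every zero guess is correct, and tests leave the counters unchanged. Every nonzero guess is correct by item 5. The transcript is thus the true run of $\mathcal U$ on $B$, and only the selector has choices. Its total contribution is
$$4^{\varphi(B)}\,\omega\,\mathrm{val}(\mathcal E_m),\qquad\text{where }\varphi(B')=\sum_{u=1}^{B'}(n-u).$$
Here $\omega$ is the product of the factors in items 5 and 6. It is a positive integer, which we compute by running $\mathcal U$.

Suppose that $B'>B$. Then $\varphi(B')\ge\varphi(B)+n-B-1$. All weights lie in the ring of rationals with odd denominator, because $\kappa$ is odd. In that ring,
$$4^{-\varphi(B)}Z(n)\equiv\omega\,\mathrm{val}(\mathcal E_m)\pmod{2^{2(n-B-1)}}.$$

It remains to bound the power of two in $\omega$. Each of the $\ell B$ tests contributes $(B!)^2$, which contains fewer than $2B$ factors of two. There are at most $(\ell+1)B$ other factors, each at most $B$. So the exponent of two in $\omega$ is at most
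$$2\ell B^2+(\ell+1)B\log B\le n+o(n).$$
For large $m$, the congruence therefore determines $\mathrm{val}(\mathcal E_m)$ modulo $2^{\lfloor n/2\rfloor}$. This value is a nonnegative integer with $O(m^3)$ bits, and $n\ge m^6$, so it is determined exactly. All numbers involved have $O(n^c)$ bits, and $n=O(m^c)$. ∎

### 6.4 Complexity Analysis

**Theorem 2.** There is an absolute constant $c$ with the following property. Let $\mathsf Q_1,\dots,\mathsf Q_M$ be any nonempty list of counting or modulo counting quantifiers as in Section 3.1, and let $P\ge\max(M,2)$. The ordered sentence $\Gamma^*$ uses these quantifiers and three copies of $\exists^{=1}$, and has between $P$ and $cP$ valid 1-types. Its formula $\psi$ depends only on $P$ and $M$. With its fixed signed rational weights,
$$\sigma(D)/c\ \le\ \deg\Gamma^*\ \le\ c\,\sigma(D).$$
The upper bound holds for every ordered sentence in normal form with fixed rational weights.

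*Proof.* The form of $\Gamma^*$ follows from Lemma 4 and Section 6.2, and the upper bound is Lemma 3.

For the lower bound, take any $s$-machine. By Lemmas 8 and 9, $\mathrm{acc}(m)$ can be computed from one value $Z(n)$ with $n=O(m^c)$, in additional time $O(m^c)$. Hence $\deg\mathrm{acc}\le c\deg\Gamma^*$. The sentence does not depend on the machine, so $\sigma(s)\le c\deg\Gamma^*$. Finally, $D=8pK\le cs$, and (1) gives $\sigma(D)\le c\sigma(s)$. ∎

**Corollary 1.** Exactly one of the following holds.

(i) The sentences $\Gamma^*$ have degree $\Theta(D)$, uniformly over all choices of $P$ and of the quantifiers. In particular, for $M=1$ and $P=2$, the degree is $\Theta(k)$ both for $\exists^{=k}$ and for $\exists^{=0,k}$.

(ii) All ordered sentences in normal form with fixed rational weights have degree $o(D)$, uniformly as $D\to\infty$.

The census hypothesis implies (i).

*Proof.* If $\inf_s\sigma(s)/s>0$, Theorem 2 gives (i). Otherwise, (1) gives $\limsup_t\sigma(t)/t\le c\sigma(s)/s$ for every $s$. Then $\sigma(t)=o(t)$, and Lemma 3 gives (ii). The two cases are incompatible. The last claim is Lemma 2. ∎

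**Remark 1.** Lowering the degree to $o(k)$ for the one family with quantifier $\exists^{=k}$ would thus lower it to $o(D)$ for all ordered sentences. In that family $\kappa=1$, so even the weights are integers independent of $k$.

**Remark 2.** If $\mathrm{FP}=\#\mathrm P$, then $\sigma$ is bounded. An unconditional proof of (i) would therefore separate these classes.

## 7 Table Sizes without the Order

We add an elementary bound for $k$-regular graphs, the first benchmark of [1]. There $D=k+1$, and the table after $n$ insertions has $O(n^k)$ entries.

For graphs $G$ and $G'$ on two disjoint sets of $n$ vertices, let $C(G,G')$ be the number of ways to make their union $k$-regular by adding edges between the two sets. A *linear summary* of dimension $r$ is a map $\phi$ from the graphs $G$ to $\mathbb R^r$ such that, for each $G'$, the number $C(G,G')$ is a linear function of $\phi(G)$. The table of [1] is the sum over $G$ of one such summary, the indicator vector of the degree histogram of $G$.

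**Proposition 1.** For fixed $k\ge1$, every linear summary has dimension $\Omega(n^k)$.

*Proof.* The dimension is at least the rank of $C$. Consider the partitions $\nu$ with parts at most $k$, size $|\nu|\le n/2$, and $|\nu|\equiv kn\pmod2$. There are $\Theta(n^k)$ of them. Pad each with zeros to length $n$.

The sequence $(k-\nu_i)_i$ has even sum and at least $n/2$ positive entries. For large $n$ it satisfies the Erdős–Gallai inequalities: for $t>k$ we have $tk\le t(t-1)$, and for $t\le k$ at least $k^2$ positive entries follow the first $t$. So it is the degree sequence of a graph $G_\nu$.

Now $C(G_\nu,G_{\nu'})$ counts the 0–1 matrices with row sums $\nu$ and column sums $\nu'$. This number is the Hall inner product $\langle e_\nu,h_{\nu'}\rangle$ of elementary and complete symmetric functions [18, §§7.4, 7.9]. It vanishes unless $|\nu|=|\nu'|$. For each size, the $e_\nu$ and the $h_{\nu'}$ are two bases of the same homogeneous component of $\mathbb Q[e_1,\dots,e_k]=\mathbb Q[h_1,\dots,h_k]$. The inner product is positive definite, so this submatrix of $C$ is nonsingular. ∎

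This bound limits tables of this kind. By [9], it does not limit all algorithms for regular graphs.

## 8 Conclusion

On ordered domains, the product $D$ determines the worst-case degree of WFOMC up to a constant factor, whether it is made large by 1-types, by one threshold, or by moduli. Under the census hypothesis, the degree achieved by IncrementalWFOMC3 there can be improved by a constant factor at most.

Our constant is large, since it includes the size of a universal counter machine, and it would be useful to find the true one. Our proof also leaves open the case of nonnegative weights, and the dependence on the moduli when no order is available.
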